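# Learning from Label Proportions: The Information in a Dependent Bag

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), instances that share a bag are rarely independent. Known guarantees in the mutual contamination framework either assume independence or count a whole bag as one instance. We determine what a bag is worth when its dependence is constrained only by a variance bound, expressed as an effective size $m$. We give explicit formulas for the largest log-cardinality and, when the effective sizes are equal, the largest VC dimension that can be learned to excess balanced error $\epsilon$. The formulas hold for every sequence of label proportions and are tight up to universal constants. For well-spread proportions of variance $v$, they show that order $d+d/(mv\epsilon^2)$ bags are necessary and sufficient in VC dimension $d$. Thus, once there are a constant multiple of $d$ bags, weak pairwise correlation is as good as independence, with no mixing condition and no logarithmic loss. Minimizing the unbiased empirical risk does not attain this rate.

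## 1 Introduction

A learner in LLP receives bags of unlabeled instances together with the fraction of positive instances in each bag, and must produce a classifier for individual instances. Typical bags are the pixels of an image or the voters of a district. Such bags are large, they may be few, and their members are dependent.

Scott and Zhang [20] modeled each bag as a mixture of two common class-conditional distributions and proved generalization bounds under two sampling plans. Under the first, the $n$ instances of a bag are independent. Under the second, they may be arbitrarily dependent, and the bound is that of a bag of size one. The two sample complexities differ by a factor of $n$, and most applications lie between them. What does a large bag contribute when its instances are weakly correlated but not independent?

We answer this question assuming only that an average over a bag obeys the variance bound of an average over $m$ independent instances. For well-spread proportions with variance $v$, the number of bags needed for excess balanced error $\epsilon$ is as follows.

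| Instances in a bag | Class | Number of bags |
|---|---|---|
| independent [20] | VC dimension $d$ | $O\big(d/(nv\epsilon^2)\big)$ |
| arbitrary [20] | VC dimension $d$ | $O\big(d/(v\epsilon^2)\big)$ |
| effective size $m$ (this work) | VC dimension $d$ | $\Theta\big(d+d/(mv\epsilon^2)\big)$ |
| effective size $m$ (this work) | $M$ classifiers | $\Theta\big(\log M/\log(1+mv\epsilon^2)\big)$ |

The third row describes a threshold. With fewer than a constant multiple of $d$ bags, no effective size is large enough. With a larger constant multiple, the rate for independent data is recovered in full. To our knowledge this is new even for pure bags, that is, for supervised learning from clustered data.

Our main result, Theorem 5, covers all proportions, including rare classes and cases where a few bags carry all of the signal. A new procedure is needed: in Appendix A, the objective of [20] has excess error of order $d/N$ on $N$ pairwise independent bags of any size.

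**Related Work.** The mutual contamination approach was extended to several classes in [23]. Improved dependence on bag size has since been obtained for bags of iid examples [4, 15, 5, 1]. Oliveira and Saporito [18] use Goodman's regression on proportions [11] to estimate class-conditional coverage at the minimax rate, assuming independence given the labels. Learning bounds for dependent data usually require mixing [22] or Dobrushin's condition [7, 24], both of which constrain the whole joint law. A transition when the number of trajectories reaches the dimension is known for linear regression [21]. Effective size goes back to Kish [14].

The closest techniques come from robust mean estimation. Depersin [8] analyzes median-of-means through VC dimension. Applied to bags, that approach pays for the VC dimension of a bag-level class, which can be of order $d\log n$ [19]. Bartl and Mendelson [2] chain robust estimates of increments, as we do. They assume an oracle for distances between functions and a moment equivalence, neither of which is available here. Our scalar estimator is of the type introduced by Catoni [6], and its exponent is the extremal Hellinger affinity computed by Nishiyama [17]. We also borrow empirical covers with sample splitting [3], unbalanced ghost samples [9], and the principle that lower bounds on empirical averages need only weak assumptions [16]. Our hard instances use the classical finite-field construction of pairwise independent variables [13]. Related classes are hard for statistical queries [10].

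**Notation.** Let $P_+$ and $P_-$ be the class-conditional distributions on a feature space $\mathcal X$. Write $P_\gamma=\gamma P_++(1-\gamma)P_-$, $\Delta=P_+-P_-$, and $Pf=\int f\,dP$. A classifier $h:\mathcal X\to\{0,1\}$ is identified with a subset of $\mathcal X$. Its balanced error rate (BER) is
$$\mathcal E(h)=\tfrac12P_+(h=0)+\tfrac12P_-(h=1)=\tfrac12(1-\Delta h).$$
To avoid questions of measurability, classes $\mathcal H$ are countable. We write $\mathcal H\triangle\mathcal H=\{h\triangle h':h,h'\in\mathcal H\}$. The letter $C$ denotes a universal constant that may change from line to line.

Suppose $\mathcal H$ has VC dimension at most $d$, where $d\ge1$. By Sauer's lemma it has at most $(e\ell/d)^d$ traces on $\ell\ge d$ points. By Haussler's theorem [12], for every probability measure $P$ and every $\eta\in(0,1]$, it has an *$\eta$-cover* of size at most $(C/\eta)^d$. This is a set $T\subseteq\mathcal H$ such that each $h\in\mathcal H$ satisfies $P(h\triangle h')\le\eta$ for some $h'\in T$. We often use
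$$\min(1,\lambda)\log(1+t)\le\log(1+\lambda t)\le\max(1,\lambda)\log(1+t),\qquad\lambda,t\ge0.\tag{1}$$

## 2 Mutual Contamination Models with Dependent Instances

There are $N$ bags. Bag $i$ has a known proportion $\gamma_i\in[0,1]$, instances $X_{i1},\dots,X_{in_i}$, and empirical measure $\mu_i=n_i^{-1}\sum_j\delta_{X_{ij}}$. The learner observes the $\mu_i$. For given numbers $m_i\in[1,n_i]$, we assume the following.

> **(ESM)** In the *effective size model*, the bags are mutually independent, and for every bounded measurable $f$,
> $$\mathbb E[\mu_if]=P_{\gamma_i}f,\qquad\operatorname{Var}(\mu_if)\le P_{\gamma_i}f^2/m_i.$$

The dependence is otherwise unknown and may differ between bags. By Jensen's inequality, the variance condition is automatic for $m_i=1$, which covers the independent bag model of [20]. Their independent instance model gives $m_i=n_i$. Their conditional versions are also covered, by conditioning on the labels and letting $\gamma_i$ be the observed proportion.

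Pairwise independence already gives $m_i=n_i$. More generally, let $\rho_{jl}$ be the maximal correlation between instances $j$ and $l$ of a bag. If every row of $(\rho_{jl})$ sums to at most $\lambda$, then one may take $m_i=n_i/\lambda$. A common bound $\rho$ on the correlations gives Kish's formula $m_i=n_i/(1+(n_i-1)\rho)$.

### 2.1 Estimating the Error of a Single Classifier

For fixed $f$, the mean of $\mu_if$ is an affine function of $\gamma_i$ with slope $\Delta f$. Our first tool estimates such a slope using variance bounds alone.

**Proposition 1.** *Let $Z_1,\dots,Z_N$ be independent, with $\mathbb EZ_i=a+b\gamma_i$ for unknown $a,b$, and $\operatorname{Var}Z_i\le1/u_i$ for known $u_i>0$. For $\tau>0$ set*
$$J=\min_{c\in[0,1]}\sum_i\log\big(1+\tau^2u_i(\gamma_i-c)^2\big).$$
*There is an estimator $\hat b$ such that $\mathbb P(|\hat b-b|\ge\tau)\le4e^{-J/4}$.*

### 2.2 Learning a Cover from Dependent Bags

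For an infinite class we need a cover, and the cover must be built from the data. A set of tiny probability may contain entire bags, so empirical distances can greatly exceed true ones. Fortunately, only the opposite inequality is needed. It holds with $O(d)$ independent random measures, however fine the resolution.

**Proposition 2.** *Let $\mathcal H$ have VC dimension at most $d$, let $P$ be a probability measure, and let $K\ge96d$ and $\sigma>0$. Let $\nu_1,\dots,\nu_K$ be independent random finite nonnegative measures with $\mathbb E\nu_k(A)=P(A)$ and $\operatorname{Var}\nu_k(A)\le\sigma^2P(A)$ for all measurable $A$. With probability at least $1-2e^{-K}$,*
$$P(A)\le\frac4K\sum_{k=1}^K\nu_k(A)+C\sigma\qquad\text{for all }A\in\mathcal H\triangle\mathcal H.$$

## 3 Learning from Label Proportions

Fix the numbers $\gamma_i,n_i,m_i$. We call $\mathcal H$ *$(\epsilon,\delta)$-learnable* if some learner outputs $\hat h$ with
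$$\mathcal E(\hat h)\le\inf_{h\in\mathcal H}\mathcal E(h)+\epsilon$$
with probability at least $1-\delta$, for all $P_\pm$ and all bag distributions satisfying **(ESM)**. The learner may be randomized and may output a classifier outside $\mathcal H$. Below, $\delta\in(0,\frac12)$ and $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0\le\frac14$ is a universal constant.

**Definition 3.** For $s>0$ and $c\in[0,1]$, let
$$I(s,c)=\sum_{i=1}^N\log\big(1+s\,m_i(\gamma_i-c)^2\big).$$
For $\epsilon\in(0,1]$, call a pair $(x,c)$ *admissible* if $x\ge1$, $c\in[0,1]$ and $x\epsilon c(1-c)\le1$. Define
$$L(\epsilon)=\min_{c\in[0,1]}I(\epsilon^2,c),\qquad D(\epsilon)=\inf_{(x,c)\text{ admissible}}\frac{I(x\epsilon^2,c)}{\log(1+x)}.$$

### 3.1 LLP with a Finite Class

The quantity $L(\epsilon)$ is the largest learnable log-cardinality, up to a constant factor.

**Theorem 4.**

*(a) If $L(\epsilon)\ge4\log(4M/\delta)$, then every class of at most $M$ classifiers is $(\epsilon,\delta)$-learnable.*

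*(b) Suppose $n_i\ge2m_i$ for all $i$. If $M\ge16$ and $\log M\ge C\,L(\epsilon)$, then some class of at most $M$ classifiers is not $(\epsilon,\delta)$-learnable.*

The signal-to-noise ratio of bag $i$ is $m_i(\gamma_i-c)^2\epsilon^2$. With independent instances these ratios add. Under **(ESM)**, each ratio first passes through $t\mapsto\log(1+t)$.

### 3.2 LLP with a VC Class

Our main result is that $D(\epsilon)$ is the largest learnable VC dimension, up to a constant factor.

**Theorem 5.** *Let $m_i=m$ for all $i$, and let $\gamma_1,\dots,\gamma_N\in[0,1]$ be arbitrary.*

*(a) If $D(\epsilon)\ge C(d+\log(1/\delta))$, then every class of VC dimension at most $d$ is $(\epsilon,\delta)$-learnable. In fact, there is an estimator $\hat\Delta$ such that, with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|\hat\Delta(h)-\Delta h|\le\epsilon.$$

*(b) Suppose $n_i\ge2m$ for all $i$. If $d\ge\max(4,C\,D(\epsilon))$, then some class of VC dimension at most $d$ is not $(\epsilon,\delta)$-learnable.*

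Both lower bounds persist when the proportions are exact counts. If every $n_i\gamma_i$ is an integer, the hard instances can be labeled so that bag $i$ has exactly $n_i\gamma_i$ positives. Given all the labels, each instance then has the distribution of its own class, and **(ESM)** holds. The bounds therefore apply within the conditionally independent bag model of [20]. They make no claim about the smaller model in which instances are independent given their labels.

The variable $x$ in Definition 3 is a resolution. A VC class can contain $x^{\Theta(d)}$ distinguishable sets of mass $1/x$, and on these sets the variance bound improves by a factor of $x$. Learning requires enough information at every resolution. Admissibility expresses the requirement that perturbed class-conditional densities remain nonnegative.

The procedure is outlined in Algorithm 1. It need not know $m$: since **(ESM)** is preserved when $m$ decreases, one may use the least $m$ for which the hypothesis of (a) holds.

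> **Algorithm 1** LLP with dependent bags (outline)
>
> 1. Sort the bags by proportion and set aside every second one.
> 2. From the bags set aside, form a weighted empirical measure and cover $\mathcal H$ under it at scales $1,\frac12,\frac14,\dots$
> 3. Approximate each $h$ by a sum of increments between successive covers.
> 4. Using the other bags, estimate $\Delta f$ for each increment $f$ by Proposition 1.
> 5. Add the estimates to obtain $\hat\Delta(h)$, and output a maximizer.

### 3.3 The Number of Bags

Let $\bar\gamma$ and $v$ be the empirical mean and variance of the $\gamma_i$. For $\kappa\in(0,1]$, consider the following condition.

> **(WS)** The proportions are *well spread*: for every $c$, at least $\kappa N$ bags satisfy $(\gamma_i-c)^2\ge\kappa v$.

For iid proportions from a fixed nondegenerate distribution, **(WS)** holds for some fixed $\kappa$ with probability tending to one.

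**Corollary 6.** *If $m_i=m$ for all $i$ and **(WS)** holds, then*
$$\kappa^2N\min(1,mv\epsilon^2)\le D(\epsilon)\le2N\min(1,mv\epsilon^2),$$
$$\kappa^2N\log(1+mv\epsilon^2)\le L(\epsilon)\le N\log(1+mv\epsilon^2).$$

With Theorems 4 and 5, this gives the last two rows of the table for fixed $\kappa$ and $\delta$. In particular, once $N\ge Cd/\kappa^2$, the excess BER is $O\big(\sqrt{d/(Nmv)}\big)$ at constant confidence. A fixed number of bags thus suffices for convergence at rate $m^{-1/2}$.

Other proportions behave differently. Suppose one bag has proportion $\frac34$, the other $N-1\ge1$ bags have proportion $\frac12$, and $m\ge\epsilon^{-3}$. Treating $|c-\frac12|\le\frac18$ and $|c-\frac12|>\frac18$ separately shows that $D(\epsilon)$ has order
$$\min\{N,\ \log m/\log(1/\epsilon)\}.$$
With independent instances, bags of size $O(d/\epsilon^2)$ suffice for these proportions [20]. Under **(ESM)**, the effective size must be $\epsilon^{-\Theta(d)}$.

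## 4 Conclusion

We have characterized, up to universal constants, what can be learned from label proportions when dependence within bags is controlled only through variances. Three limitations remain. The lower bounds concern the worst class of a given size or dimension, and particular classes may need fewer bags. The upper bound of Theorem 5 assumes a common effective size. Finally, Algorithm 1 enumerates covers of size exponential in $d$, and we do not know whether a polynomial number of calls to a supervised learning oracle can achieve the same rate.

## A Failure Case for Unbiased Risk Minimization

Let $q$ be a prime power and let $U$ be uniform on $\mathbb F_q^d\times\mathbb F_q$. For $\theta\in\mathbb F_q^d$ define
$$h_\theta=\{(z,a):a=\langle\theta,z\rangle\}.\tag{2}$$
This class has VC dimension at most $d$. Indeed, suppose some points all lie in $h_\theta$, and the $z$-coordinate of one is a linear combination of those of the others. Then every $h_{\theta'}$ containing the others contains that point too.

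Let $N\ge d\ge2$ with $N$ even, and let half of the bags be purely positive and half purely negative, all of size $n$. With the 0-1 loss, the objective of [20] is then the empirical BER.

**Proposition 7.** *For every $n$ there are a class of VC dimension at most $d$ and bags with pairwise independent instances such that, with probability at least $\frac34$, every minimizer of the empirical BER has excess BER at least $d/(96N)$.*

*Proof.* Add a point $*$ to the feature space and the classifier $\{*\}$ to the class (2). A shattered set with at least two points cannot contain $*$, so the argument above still bounds the VC dimension by $d$. Put $s=\lfloor d/2\rfloor$, $r=2s/N$ and $\zeta=r/32$. Let $P_-=U$ and $P_+=(1-\zeta)U+\zeta\delta_*$.

Take $q\ge n$ and distinct $t_1,\dots,t_n\in\mathbb F_q$. Each bag consists of the points $V_0+t_jV_1$, for its own independent $V_0,V_1\sim U$. In positive bags, each point is then replaced by $*$ independently with probability $\zeta$. The instances of a bag are pairwise independent and have the required distributions.

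With probability at least $1-2/q$, the $z$-coordinates of the $2s$ vectors generating the first $s$ positive bags are linearly independent. Some $h_\theta$ then contains all $s$ lines. By Markov's inequality, the fraction of negative instances in this $h_\theta$ exceeds $r/4$ with probability at most $4/(rq)$. Likewise, the fraction of positive instances equal to $*$ reaches $r/4$ with probability at most $\frac18$.

For large $q$, none of the three exceptional events occurs with probability at least $\frac34$. In that case the empirical value of $\Delta$ is at least $r/2$ on $h_\theta$ and less than $r/4$ on $\{*\}$, so $\{*\}$ is not a minimizer. But $\Delta\{*\}=\zeta$, while $\Delta h_{\theta'}<0$ for all $\theta'$. The excess BER is therefore at least $\zeta/2\ge d/(96N)$. ∎

On the same data with $N\ge Cd$, Algorithm 1 has excess BER $O\big(\sqrt{d/(Nn)}\big)$.

## B Proofs of the Main Results

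We first record that for $\epsilon\le1$ and $\lambda\ge1$,
$$L(\epsilon/\lambda)\ge\lambda^{-2}L(\epsilon),\qquad D(\epsilon/\lambda)\ge\lambda^{-3}D(\epsilon).\tag{3}$$
The first inequality follows from (1). For the second, let $(x,c)$ be admissible for $\epsilon/\lambda$, and put $x'=\max(1,x/\lambda)$. Then $(x',c)$ is admissible for $\epsilon$, and
$$I(x\epsilon^2/\lambda^2,c)\ge\lambda^{-2}I(x'\epsilon^2,c)\ge\lambda^{-2}D(\epsilon)\log(1+x')\ge\lambda^{-3}D(\epsilon)\log(1+x).$$
Constant factors in the accuracy can thus be absorbed into $C$ and $\epsilon_0$.

### B.1 Proof of Proposition 1

Assume $J>0$, since otherwise there is nothing to prove. Put $t_i=\tau\sqrt{u_i}\,|\gamma_i-c|$. By continuity, we can choose $c$ so that $\sum\log(1+t_i^2)$ takes the same value over $G_+=\{i:\gamma_i>c\}$ and over $G_-=\{i:\gamma_i<c\}$. This value is at least $J/2$. Define
$$\psi_i(z)=\operatorname{arsinh}\left(\frac{t_i\sqrt{u_i}\,z}{\sqrt{1+t_i^2}}\right).$$
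For a candidate slope $b'$, let $p_\pm(b')$ be the unique solution $p$ of
$$\sum_{i\in G_\pm}\psi_i\big(Z_i-p-b'(\gamma_i-c)\big)=0.$$
Both functions are continuous bijections of $\mathbb R$, with $p_+$ decreasing and $p_-$ increasing. Let $\hat b$ be the point where they agree.

Put $p_0=a+bc$ and $R_i=Z_i-p_0-(b+\tau)(\gamma_i-c)$. If $\hat b\ge b+\tau$, then $p_+(b+\tau)\ge p_-(b+\tau)$. Hence $p_+(b+\tau)\ge p_0$ or $p_-(b+\tau)\le p_0$, which means that
$$\sum_{i\in G_+}\psi_i(R_i)\ge0\qquad\text{or}\qquad\sum_{i\in G_-}\psi_i(-R_i)\ge0.$$
For $i\in G_+$, the variable $\sqrt{u_i}R_i$ has mean $-t_i$ and second moment at most $1+t_i^2$. Since $e^{\operatorname{arsinh}y}=y+\sqrt{1+y^2}$, Jensen's inequality gives
$$\mathbb Ee^{\psi_i(R_i)}\le-\frac{t_i^2}{\sqrt{1+t_i^2}}+\sqrt{1+t_i^2}=(1+t_i^2)^{-1/2}.$$
The same bound holds for $\psi_i(-R_i)$ when $i\in G_-$. By independence and Markov's inequality, each of the two events has probability at most $e^{-J/4}$. The event $\hat b\le b-\tau$ is handled symmetrically. ∎

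### B.2 Proof of Proposition 2

We first show that $O(d)$ independent points are unlikely to lie in a common small set.

**Lemma 8.** *Let $\eta\in(0,1)$ and let $s\ge4d$ be an integer. Let $G\subseteq\mathcal X^s$ be the union of the products $E^s$ over all $E\in\mathcal H\triangle\mathcal H$ with $P(E)\le\eta$. Then $P^{\otimes s}(G)\le(120\sqrt\eta)^s$.*

*Proof.* Draw $\ell=\lceil s/\eta\rceil$ iid points from $P$. Suppose the first $s$ lie in some such $E$, which we choose as a function of those $s$ points. The expected number of other points in $E$ is at most $\eta(\ell-s)\le s$. With conditional probability at least $\frac12$, the trace of $E$ therefore has at most $3s$ indices.

There are at most $(e\ell/d)^{2d}$ traces. After a uniformly random permutation of the sample, a given trace of size at most $3s$ contains the first $s$ indices with probability at most $\binom{3s}s/\binom\ell s\le(8s/\ell)^s$. By exchangeability,
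$$P^{\otimes s}(G)\le2\cdot8^s(es/d)^{2d}(s/\ell)^{s-2d}\le2(8e^2)^s\eta^{s/2}.$$
Here we used $(es/d)^d\le e^s$ and $s/\ell\le\eta$. The claim follows from $16e^2<120$. ∎

We may assume that $\sigma$ is below a small universal constant, since otherwise the proposition is trivial. Put $\eta=\sigma^4$ and $s=\lceil K/6\rceil$. Fix an $\eta$-cover $T$ of $\mathcal H$ under $P$ with $|T|\le(C/\eta)^d$. We exclude two events.

The first is that some $A_0\in T\triangle T$ with $P(A_0)\ge\sigma$ has $\nu_k(A_0)<P(A_0)/2$ for $s$ values of $k$. For one set and one index, Chebyshev's inequality bounds the probability by $4\sigma$. Since $K\ge96d$, the event has probability at most
$$(C/\sigma^4)^{2d}\,2^K(4\sigma)^s\le(C\sigma^{1/12})^K\le e^{-K}.$$

The second is that some $E\in\mathcal H\triangle\mathcal H$ with $P(E)\le\eta$ has $\nu_k(E)\ge\sigma$ for $s$ values of $k$. The product of those $s$ measures then gives $G$ mass at least $\sigma^s$. For any fixed $s$ indices, this mass has expectation $P^{\otimes s}(G)$, by independence. By Markov's inequality and Lemma 8, the event has probability at most $2^K(120\sigma)^s\le e^{-K}$.

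Suppose neither event occurs, and let $A=h\triangle h'$. Approximating $h$ and $h'$ in $T$ gives $A_0\in T\triangle T$ with $A\triangle A_0\subseteq E\cup E'$, where $E,E'\in\mathcal H\triangle\mathcal H$ each have probability at most $\eta$. If $P(A_0)<\sigma$, then $P(A)\le3\sigma$. Otherwise, all but at most $3(s-1)<K/2$ indices satisfy
$$\nu_k(A)\ge\nu_k(A_0)-\nu_k(E)-\nu_k(E')\ge P(A)/2-3\sigma.$$
The remaining terms are nonnegative, so $P(A)\le\frac4K\sum_k\nu_k(A)+6\sigma$. ∎

### B.3 Proof of Theorem 4(a)

For each $h$, apply Proposition 1 with $Z_i=\mu_ih$, $u_i=m_i$ and $\tau=\epsilon$. With probability at least $1-4Me^{-L(\epsilon)/4}\ge1-\delta$, every $\Delta h$ is estimated to within $\epsilon$. A maximizer of the estimate then has excess BER at most $\epsilon$. ∎

### B.4 Proof of Theorem 5(a)

Write $D=D(\epsilon)$ and $K=\lceil96d+\log(8/\delta)\rceil$. By hypothesis, we may assume that $D/K$ exceeds any given universal constant. By (3), it suffices to construct $\hat\Delta$ with uniform error at most $C\epsilon$.

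Exchanging the two classes preserves $D$ and changes only the sign of $\Delta$. We may thus assume that at least half of the bags have $\gamma_i\le\frac12$. Order the bags so that $\gamma_1\ge\dots\ge\gamma_N$, and put
$$w=m\epsilon^2,\qquad y=\max(1,w),\qquad a_i(c)=w(\gamma_i-c)^2.$$

**Step 1: splitting the bags.** For $\gamma\in[0,1]$,
$$\log(1+yw\gamma^2)\le2\min(1,w\gamma)\log(1+y).$$
Indeed, the left side is always at most $\log(1+y^2)$. If $w\gamma<1$, then $y\gamma\le1$, and it is also at most $w\gamma$. Since $(y,0)$ is admissible, it follows that $\sum_i\min(1,w\gamma_i)\ge D/2$.

Let $r$ be the least index with $\sum_{i\le r}\min(1,w\gamma_i)\ge4K+1$, and put $\alpha=\gamma_r>0$. This partial sum is at most $5K$, so
$$(N-r)\min(1,w\alpha)\ge D/4.\tag{4}$$
Define
$$S=\{i<N:i\text{ even}\},\qquad S_{\rm lo}=\{i\notin S:i>r\},\qquad S_{\rm hi}=\{i\notin S:i\le r,\ w\gamma_i\ge1\}.$$
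Then $|S_{\rm hi}|\le5K\le D/8\le(N-r)/2\le|S_{\rm lo}|$. The bags in $S$ will supply the covers, and those in $S_{\rm lo}\cup S_{\rm hi}$ will estimate the increments. The next lemma shows that the latter retain enough information at every resolution we need.

**Lemma 9.** *For all $c\in[0,1]$ and $1\le x\le1/(2\alpha\epsilon)$,*
$$F(x,c):=\sum_{i\in S_{\rm lo}}\log\big(1+xa_i(c)\big)+\sum_{i\in S_{\rm hi}}\log\big(1+a_i(c)/x\big)\ge\frac D{170}\log(1+x).$$

*Proof.* Each $i\in S$ has both neighbors outside $S$, and $a_i(c)\le\max(a_{i-1}(c),a_{i+1}(c))$. If $c\le2\alpha$, then $(x,c)$ is admissible, and hence
$$\sum_{i\notin S}\log\big(1+xa_i(c)\big)\ge\frac D3\log(1+x).\tag{5}$$

*Case 1: $c\le2\alpha$ and $x\le y$.* An index that occurs in (5) but not in $F$ has $i\le r$ and $w\gamma_i<1$. It satisfies $|\gamma_i-c|\le\gamma_i$ and $y\gamma_i\le1$, so its term is at most $w\gamma_i$. These terms total at most $5K$. For $i\in S_{\rm hi}$, replacing $xa_i(c)$ by $a_i(c)/x$ loses at most $2\log x$. Thus
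$$F(x,c)\ge\frac D3\log(1+x)-5K-10K\log x\ge\frac D4\log(1+x).$$

*Case 2: $c\le2\alpha$ and $x>y$.* Apply Case 1 at $y$. Since $a_i(c)\le y$, each term from $S_{\rm hi}$ is at most $\log2$, and so
$$\sum_{i\in S_{\rm lo}}\log\big(1+ya_i(c)\big)\ge\frac D5\log(1+y).$$
As a function of $t=\log(1+ya)$, the quantity $\log(1+xa)=\log\big(1+\frac xy(e^t-1)\big)$ is concave and vanishes at zero. Therefore, for $0<a\le y$,
$$\frac{\log(1+xa)}{\log(1+ya)}\ge\frac{\log(1+xy)}{\log(1+y^2)}\ge\frac{\log(1+x)}{2\log(1+y)}.$$
This gives $F(x,c)\ge\frac D{10}\log(1+x)$.

*Case 3: $c>2\alpha$.* Every $i\in S_{\rm lo}$ has $|\gamma_i-c|\ge c/2\ge\gamma_i$, so $a_i(0)\le a_i(c)$. Assign a distinct partner $i\in S_{\rm lo}$ to each $j\in S_{\rm hi}$. If $\gamma_j\ge2c$, then $a_j(0)\le4a_j(c)$. Otherwise, $a_j(0)\le16a_i(c)$ for its partner $i$. By (1), $F(x,0)\le17F(x,c)$, and the first two cases apply to $F(x,0)$. ∎

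**Step 2: an empirical distance.** The even indices $i\le r$ contribute at least $2K$ to $\sum_{i\le r}\min(1,w\gamma_i)$, because the terms are nonincreasing and at most one. We can therefore greedily form $K$ disjoint *positive groups* $G\subseteq S\cap\{1,\dots,r\}$, each with
$$\Lambda_G:=\sum_{i\in G}\gamma_i\ge1/w.$$
At least $N/4-1$ indices in $S$ have $\gamma_i\le\frac12$. By (4), we can form from them $K$ disjoint *negative groups*, each of size at least $N/(8K)$. Again by (4), each negative group satisfies
$$m\sum_{i\in G}(1-\gamma_i)\ge\frac{mN}{16K}\ge\frac D{64K\alpha\epsilon^2}\ge\frac1{\alpha\epsilon^2}.$$
A positive group may overlap a negative group. Let $\bar\mu_G=|G|^{-1}\sum_{i\in G}\mu_i$, and let $\hat R$ be the average of these $2K$ probability measures.

For the analysis only, let $g_i=d(\gamma_iP_+)/dP_{\gamma_i}$, which takes values in $[0,1]$. For a positive group, define
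$$\nu_G(A)=\Lambda_G^{-1}\sum_{i\in G}\mu_i(g_i\mathbf 1_A).$$
By **(ESM)**, $\mathbb E\nu_G(A)=P_+(A)$ and
$$\operatorname{Var}\nu_G(A)\le\frac{P_+(A)}{m\Lambda_G}\le\epsilon^2P_+(A).$$
Moreover $\nu_G\le\bar\mu_G/\alpha$, because $\gamma_i\ge\alpha$ on $G$. For a negative group, the same construction with $1-g_i$ and $1-\gamma_i$ gives a measure with mean $P_-$ and variance at most $\alpha\epsilon^2P_-(A)$, dominated by $2\bar\mu_G$.

Apply Proposition 2 to each of the two families. With probability at least $1-4e^{-K}\ge1-\delta/2$, every $A\in\mathcal H\triangle\mathcal H$ satisfies
$$P_+(A)\le8\hat R(A)/\alpha+C\epsilon,\qquad P_-(A)\le16\hat R(A)+C\sqrt\alpha\,\epsilon.\tag{6}$$
From now on, condition on the bags in $S$ and assume (6). The other bags are unaffected by this conditioning.

**Step 3: estimating the increments.** Let $j_*$ be the least integer with $2^{-j_*}\le\alpha\epsilon$. For $0\le j\le j_*$, take a $2^{-j}$-cover of $\mathcal H$ under $\hat R$ of size at most $(C2^j)^d$, and let $\pi_jh$ be an approximant of $h$ in it. Set $\pi_{-1}h=0$. There are at most $(C2^j)^{2d}$ increments $f=\pi_jh-\pi_{j-1}h$ at level $j$, and each has $\hat R|f|\le3\cdot2^{-j}$.

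Fix a level $j$ and put $x=2^{j/4}$. Since $2^{-j}>\alpha\epsilon/2$ and $\alpha\epsilon\le\frac14$, we have $x\le1/(2\alpha\epsilon)$. For $i\in S_{\rm lo}$ we have $\gamma_i\le\alpha$, so
$$P_{\gamma_i}f^2\le\alpha P_+|f|+P_-|f|\le C\big(2^{-j}+\sqrt\alpha\,\epsilon\big)\le C_1x^{-2}$$
for a universal $C_1\ge1$. This follows from (6) when $j\ge1$ and is trivial when $j=0$. For $i\in S_{\rm hi}$ we use only $P_{\gamma_i}f^2\le1$.

Apply Proposition 1 to $Z_i=\mu_if$ with $\tau=\epsilon x^{-1/2}$, taking $u_i=mx^2/C_1$ on $S_{\rm lo}$ and $u_i=m$ on $S_{\rm hi}$. By (1) and Lemma 9,
$$J\ge\frac1{C_1}\min_cF(x,c)\ge\frac{D\log(1+2^{j/4})}{170C_1}\ge\frac{D(j+1)}{1360C_1}.$$
The probability that some increment, at some level $j$, is estimated with error at least $\epsilon2^{-j/8}$ is thus at most
$$\sum_{j\ge0}4(C2^j)^{2d}\exp\left(-\frac{D(j+1)}{5440C_1}\right)\le\frac\delta2,$$
because $D/K$ is large.

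Let $\hat\Delta(h)$ be the sum of the estimates for the increments of $h$. Outside the exceptional events,
$$|\hat\Delta(h)-\Delta\pi_{j_*}h|\le\epsilon\sum_{j\ge0}2^{-j/8}\le13\epsilon.$$
Finally, $\hat R(h\triangle\pi_{j_*}h)\le\alpha\epsilon$, so (6) gives $|\Delta h-\Delta\pi_{j_*}h|\le C\epsilon$. This proves the uniform bound. The function $\hat\Delta$ takes finitely many values, and the excess BER of a maximizer is at most the uniform error. ∎

### B.5 Proof of Theorems 4(b) and 5(b)

Both statements follow from one construction, which allows unequal $m_i$.

**Lemma 10.** *Let $\epsilon\in(0,1]$, $d\ge4$, $A=10^4$, and $n_i\ge2m_i$ for all $i$. Suppose $(x,c)$ is admissible and*
$$I(x\epsilon^2,c)\le\frac d{5120}\log(1+x).$$
*There is a class of VC dimension at most $d$, of size $2^d$ if $x=1$, such that every learner has excess BER greater than $\epsilon/(16A)$ with probability at least $\frac12$ on some instance satisfying **(ESM)**. If all $n_i\gamma_i$ are integers, the instance can be labeled with exact counts as described after Theorem 5.*

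To deduce the theorems, apply the lemma at accuracy $16A\epsilon$ and use (3). For Theorem 4(b), take $x=1$ and $d=\lfloor\log_2M\rfloor$.

*Proof.* By exchanging the classes and complementing the classifiers, we may assume $c\le\frac12$. Let $q$ be the power of two with $x^{1/4}<q\le2x^{1/4}$. Then $1+x\le q^5$, and admissibility gives $q\epsilon c\le4$.

Use the class (2), with $\theta$ uniform on $\mathbb F_q^d$. Put $\epsilon'=\epsilon/A$ and $\phi_\theta=q\mathbf 1_{h_\theta}-1$, and define
$$P_\gamma=(1+\beta\phi_\theta)U,\qquad\beta=\epsilon'(\gamma-c).$$
This family is affine in $\gamma$, and all of its densities are at least $\frac12$. Call $a-\langle\theta,z\rangle$ the *offset* of the point $(z,a)$. Under $P_\gamma$, the coordinate $z$ is uniform and independent of the offset. The offset is zero with probability $p=1/q+\beta(1-1/q)$, and is otherwise uniform on the nonzero elements.

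The bags are independent given $\theta$. Fix one bag, drop its index, and put
$$\rho=\min(1,q\epsilon|\gamma-c|)=\min(1,Aq|\beta|).$$

**Weak bags: $m\rho^2<1$.** Here $\rho<1$. Draw $m'=\min(n,\lceil4mq\rceil)$ iid points from $P_\gamma$, and repeat each $\lfloor n/m'\rfloor$ or $\lceil n/m'\rceil$ times to fill the bag. The largest weight of a draw is $1/n$ if $m'=n$, and at most $1/(2mq)$ otherwise. Hence **(ESM)** holds. The mutual information between the bag and $\theta$ is at most
$$m'\,\mathrm{KL}(P_\gamma\|U)\le m'\beta^2(q-1)\le5mq^2\beta^2\le m\rho^2\le\log(1+8q^2m\rho^2).$$

**Strong bags: $m\rho^2\ge1$.** Write $P_\gamma=(1-\rho)U+\rho P'$, where $P'=(1+(\beta/\rho)\phi_\theta)U$. Either $P'=P_\gamma$ or $|\beta/\rho|=1/(Aq)$. In both cases $P'$ is a probability measure with $P'\le4P_\gamma$.

Let $k$ be the least integer with $q^k\ge8m\rho^2$, and draw $V=(V_0,\dots,V_k)$ iid uniform on $\mathbb F_q^d$. The points $z_t=V_0+\sum_{l=1}^kt_lV_l$, for $t\in\mathbb F_q^k$, are uniform and pairwise independent. Given $V$, generate the instances independently. With probability $1-\rho$, draw from $U$. Otherwise, take $z=z_t$ for a uniform $t$, and draw an independent offset as under $P'$.

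Each instance has distribution $P_\gamma$. Decomposing the variance by conditioning on $V$ gives
$$\operatorname{Var}(\mu f)\le\frac{P_\gamma f^2}n+\frac{\rho^2P'f^2}{q^k}\le\frac{P_\gamma f^2}m.$$
Given $V$, the law of the bag depends on $\theta$ only through the $k+1$ field elements $\langle\theta,V_l\rangle$. Its mutual information with $\theta$ is therefore at most $(k+1)\log q\le\log(8q^2m\rho^2)$.

**Exact counts.** Suppose $n\gamma$ is an integer and $0<\gamma<1$; pure bags need no further argument. If $\rho=1$, fix the labels first and draw each offset as under the distribution of that instance's class. The conditional mean given $V$ is unchanged, and the variance and information bounds still hold.

If $\rho<1$, we keep the features and add labels. Let $s$ be the fraction of the bag that lies in $h_\theta$. It is a weighted average of iid Bernoulli$(p)$ variables, where $1/(2q)\le p\le\frac23$. The weights are at most $\frac12$ and at most $\max(\gamma,p)$. Given all of these Bernoulli variables, each instance is uniform on $h_\theta$ or on its complement.

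Choose the $n\gamma$ positives with priority given to instances in $h_\theta$. The fraction of positives in $h_\theta$ then exceeds the corresponding fraction of negatives by
$$\min\left(\frac s\gamma,\frac{1-s}{1-\gamma}\right)\ge\frac{s(1-s)}{\gamma+s}.$$
By Cauchy–Schwarz, the expected difference is at least
$$\frac{(\mathbb E[s(1-s)])^2}{\mathbb E[s(\gamma+s)]}\ge\frac{(p/6)^2}{3p\max(\gamma,p)}=\frac{\min(1,p/\gamma)}{108}\ge\epsilon'.$$
The last step uses $\epsilon'\le1/A$ and $\gamma\epsilon'=\beta+c\epsilon'\le5/(Aq)\le10p/A$.

Choosing the positives uniformly gives expected difference zero. Some mixture of the two rules therefore gives exactly $\epsilon'(1-1/q)=\Delta h_\theta$. Since $\mathbb Es=P_\gamma(h_\theta)$, the two expected fractions are then $P_+(h_\theta)$ and $P_-(h_\theta)$.

Finally, shuffle the labeled bag uniformly. The label vector becomes independent of the unordered labeled bag. Given the labels, each instance thus has the distribution of its class, and **(ESM)** still holds.

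**Reduction to testing.** The bags are independent given $\theta$, and $8q^4\le128x$. By (1), their total mutual information with $\theta$ is at most
$$\sum_i\log\big(1+8q^4\epsilon^2m_i(\gamma_i-c)^2\big)\le128\,I(x\epsilon^2,c)\le\frac d8\log q.$$

Call a classifier $h$ *good* for $\theta$ if $U(\phi_\theta h)\ge\frac34(1-1/q)$. If $h$ is not good, then
$$\mathcal E(h)-\mathcal E(h_\theta)=\frac{\epsilon'}2\big(1-1/q-U(\phi_\theta h)\big)>\frac{\epsilon'}{16}.$$
For $\theta\ne\theta'$ we have $U(h_\theta\cap h_{\theta'})=q^{-2}$. The $\phi_\theta$ are thus orthogonal in $L^2(U)$, with mean zero and squared norm $q-1$. Bessel's inequality gives $\sum_\theta(U(\phi_\theta h))^2\le(q-1)/4$, so any $h$ is good for at most $q$ values of $\theta$.

Fano's inequality for lists states that if $\theta$ is uniform on $\Theta$ and has mutual information $\mathcal I$ with the data, then a data-dependent list of size at most $q$ contains $\theta$ with probability at most $(\mathcal I+\log2)/\log(|\Theta|/q)$. The learner's output is therefore good with probability at most
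$$\frac{(d/8)\log q+\log2}{(d-1)\log q}\le\frac12.$$
This holds on average over $\theta$, and hence for some fixed $\theta$. ∎

### B.6 Proof of Corollary 6

By (1), a bag with $(\gamma_i-c)^2\ge\kappa v$ contributes at least $\kappa\min(1,mv\epsilon^2)\log(1+x)$ to $I(x\epsilon^2,c)$. It also contributes at least $\kappa\log(1+mv\epsilon^2)$ to $I(\epsilon^2,c)$. There are at least $\kappa N$ such bags, which gives both lower bounds.

Taking $c=0$ and $x\to\infty$ shows that $D(\epsilon)\le N$. Taking $c=\bar\gamma$ and $x=1$ shows that $D(\epsilon)\le Nmv\epsilon^2/\log2$. The upper bound on $L(\epsilon)$ follows from Jensen's inequality at $c=\bar\gamma$. ∎
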